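# Exact Inference in Submodular CRFs of Any Fixed Order with Õ(√N) Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact MAP inference in multi-label CRFs of fixed order with finite integer potentials. The energy is promised to be submodular as a whole, but its clique potentials need not be. From order four onwards, the graph cut constructions and the solvers for sums of submodular terms do not cover this class. Let the CRF have $n$ variables, $l$ labels and $m$ table entries, and put $N=n(l-1)$. We show that a Gaussian variational iteration finds a global minimum in $\tilde O(\sqrt N)$ sweeps over the potentials, in total time $\tilde O(m\sqrt N+N^{2.88})$. For fixed $l$, this improves both terms of the cutting plane bound $\tilde O(mN+N^3)$. If $l$ is fixed and the non-unary potentials are bounded, a second, randomized algorithm takes time $\tilde O(m^{3/2})$ for arbitrary data terms. Neither result restricts the neighbourhood system. The first iteration also minimizes any submodular set function on $N$ elements with polynomially bounded integer values, with high probability, in $\tilde O(\sqrt N)$ rounds of polynomially many evaluations.

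## 1. Introduction

Submodularity is the usual reason that a labelling problem on a graph with cycles can be solved exactly. Pairwise submodular energies with ordered labels reduce to one minimum cut [11, 23], as do Boolean submodular energies of order three [2]. Ramalingam, Kohli, Alahari and Torr [21] asked how far this extends to the class $\mathcal M_s^k$ of submodular multi-label energies of order $k$. They found sufficient conditions for a reduction to graph cuts, and they also found an obstacle. Recognizing submodularity is co-NP-complete at order four [10]. Hence, unless P = NP, no efficient reduction to order two preserves both submodularity and its absence. Živný, Cohen and Jeavons [26] later showed that some submodular functions of four variables have no graph representation at all.

Fast algorithms are known when every clique potential is itself submodular [15]. In that case Axiotis et al. [1] need only polylogarithmically many maximum flows. But a submodular energy need not split into small submodular terms (§3), and the authors of [22] expected that specialized flow-based solvers might never reach the whole class.

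For the whole class, one has to use general submodular minimization [9, 17, 24]. The best bound we know comes from the cutting plane method [17]. It computes $\tilde O(N)$ subgradients one after another, and takes time $\tilde O(mN+N^3)$ for fixed $l$.

**Smoothing the whole energy:** We average the convex extension of the energy over Gaussian noise. The average is linear in the potentials, so it can be computed clique by clique. It is convex because the whole energy is submodular. We then shrink the noise and follow the minimizer. The contributions are:

- An exact algorithm for all of $\mathcal M_s^k$, for fixed $k$ and integer potentials, that uses $\tilde O(\sqrt N)$ sweeps (Theorem 1).
- An $\tilde O(m^{3/2})$ time algorithm for fixed $k$ and $l$ and bounded non-unary potentials (Theorem 2).
- A bound of $\tilde O(\sqrt N)$ rounds for parallel submodular minimization with polynomially bounded integer values (Corollary 1).

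**Earlier ideas that we use:** Randomized smoothing is a standard tool [8], and the stability of smoothed Hessians was exploited in [12]. The Gaussian variational objective, its convexity and its natural gradient update appear in [6, 14, 20]. Square-root iteration counts are familiar from path following for explicit linear programs [16, 19], and were combined with Laplacian solvers in [7].

Two facts let us follow a path without an explicit linear program. The variational objective of a submodular function is well conditioned jointly in the mean and the covariance (Lemma 4). For an integer submodular polynomial of fixed degree, a suitable sum of smoothings is self-concordant (Lemma 8).

**Overview of the paper:** §2 collects the tools and §3 states the results. §4 turns the energy into a convex function. §5 and §6 prove the two theorems. §7 gives the application, and §8 discusses what remains open.

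## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. We put $\|u\|_H^2=u^\top Hu$. Throughout, $\xi$ is a standard Gaussian vector and $\|\phi\|_2^2=\mathbb E\,\phi(\xi)^2$.

### 2.1. Submodular functions

Let $|V|=N$ and $f:2^V\to\mathbb Z$, with $f(\emptyset)=0$. Define

$$\partial_if(S)=f(S\cup i)-f(S\setminus i),\qquad q_{ij}(S)=\partial_if(S\setminus j)-\partial_if(S\cup j).$$

The function $f$ is submodular if all $q_{ij}\ge0$.

The Lovász extension $\hat f$ [18] is the continuous function on $\mathbb R^V$ with $\hat f(0)=0$ whose $i$th partial derivative is $\partial_if(\{a:x_a>x_i\})$ wherever the coordinates are distinct. It agrees with $f$ on indicator vectors. On $[0,1]^V$ it is an average of $f$ over the level sets of $x$. It is convex when $f$ is submodular. If $f=\sum_Mc_M\prod_{i\in M}x_i$, then $\hat f=\sum_Mc_M\min_{i\in M}x_i$.

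When $x_i$ rises past $x_j$, the gradient of $\hat f$ jumps by $q_{ij}(\{a:x_a>x_i\})(e_i-e_j)$. Let $f$ be submodular, and let $h$ be $\hat f$ plus nonnegative multiples of hinges $(b^\top x-o)_+$, where $b=\pm e_i$ or $b=e_i-e_j$. In the sense of distributions,

$$\nabla^2h(x)=\sum_{e\in\mathcal C}\kappa_e(x)\,\delta(b_e^\top x-o_e)\,b_eb_e^\top,\qquad \kappa_e\ge0,\quad 1\le\|b_e\|\le\sqrt2. \tag{1}$$

We call the terms *creases*. There is one for each pair with $q_{ij}\not\equiv0$ and one for each hinge. An expectation containing $\delta$ is an integral over a hyperplane. Gaussian averages of $h$ are smooth in their parameters, and mollifying $h$ justifies differentiating them by means of (1).

### 2.2. Gaussian averages

The first lemma says that the mass of a crease cannot lie far out in the tails, unless that mass is negligible.

**Lemma 1** *Let $a$ be a unit vector, $d\in\mathbb R$, $0\le\kappa\le\Gamma$ and $\lambda\ge2$. Put*

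$$\mu(\phi)=\mathbb E[\phi(\xi)\kappa(\xi)\delta(a^\top\xi-d)],\qquad \beta=6\lambda^2,\qquad \tau=\Gamma e^{-\lambda}.$$

*Every polynomial $\phi$ of degree at most two satisfies $\mu(|\phi|)\le\beta(\mu(1)+\tau)\|\phi\|_2$.*

**Proof** Rotate so that $a=e_1$, and write $\xi=(\xi_1,\xi')$. Expand $\phi$ in the orthonormal polynomials $1,\ \xi_1,\ (\xi_1^2-1)/\sqrt2$. Cauchy–Schwarz gives $\|\phi(d,\cdot)\|_2\le(2+d^2)\|\phi\|_2$. By Gaussian hypercontractivity [13], the $L^\lambda$ norm of a polynomial of degree at most two is at most $\lambda-1$ times its $L^2$ norm. Hence

$$\mu(|\phi|^\lambda)^{1/\lambda}\le\Gamma^{1/\lambda}e^{-d^2/(2\lambda)}\lambda(2+d^2)\|\phi\|_2\le2\lambda^2\Gamma^{1/\lambda}\|\phi\|_2 .$$

Now apply Hölder's inequality and $\mu(1)^{1-1/\lambda}\Gamma^{1/\lambda}=e\,\mu(1)^{1-1/\lambda}\tau^{1/\lambda}\le e(\mu(1)+\tau)$. ∎

**Lemma 2** *Let $X$ be Gaussian in a fixed dimension, with mean $z$ of norm at most $P$ and covariance $P^{-1}I\preceq\Sigma\preceq PI$. The gradient and Hessian of $\mathbb E\min_iX_i$ with respect to $z$ can be computed to accuracy $1/P$ in time $\operatorname{polylog}P$.*

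**Proof** Let $A_i$ be the event that $X_i$ is the minimum. The gradient has entries $\Pr(A_i)$, and the Hessian has rows $\mathbb E[1_{A_i}\Sigma^{-1}(X-z)]$. After whitening, these are standard Gaussian integrals of affine functions over polyhedra. Truncate to a box of side $O(\sqrt{\log P})$, round the data to $O(\log P)$ bits, and replace the density by its Taylor polynomial of degree $O(\log P)$. Then triangulate and integrate exactly. ∎

The same method handles a hinge.

### 2.3. Newton's method

We use the following facts about self-concordant functions [19, §4.1]. Suppose that $\Psi$ has positive definite Hessian $H$ and that $|D^3\Psi[u,u,u]|\le\chi\|u\|_H^3$ everywhere. Suppose also that $\nu=\|\nabla\Psi(z)\|_{H^{-1}}$ is at most $1/(10\chi)$. Then $\Psi(z)\le\min\Psi+\nu^2$. One Newton step, computed with error at most $1/(200\chi)$ in the $H$-norm, brings $\nu$ down to at most $1/(50\chi)$.

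## 3. Problem Statement

The input is an energy

$$E(y)=\sum_C\Theta_C(y_C),\qquad y\in\{0,\dots,l-1\}^n,\quad |C|\le k,\quad l\ge2 .$$

The tables $\Theta_C$ hold integers of absolute value at most $U$. Every variable has a unary table, and $m=\sum_Cl^{|C|}$. We are promised that

$$E(y\vee y')+E(y\wedge y')\le E(y)+E(y')$$

for the coordinatewise maximum and minimum. Nothing is assumed about the submodularity of individual tables.

The order $k$ is fixed, and $\tilde O$ hides powers of $\log(mU)$. Their exponents may depend on the fixed parameters. Let $\omega<2.38$ be an exponent for matrix multiplication.

**Theorem 1** *A deterministic algorithm finds a minimizer of $E$ in $\tilde O(\sqrt N)$ iterations, where $N=n(l-1)$. Each iteration makes one sweep over the potentials, in time $\tilde O(m)$, and inverts one $N\times N$ matrix. The total time is $\tilde O(m\sqrt N+N^{\omega+1/2})$.*

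The *range* of a table is its largest entry minus its smallest. Let $W$ be $n$ plus the sum of the ranges of the non-unary tables.

**Theorem 2** *If $l$ is also fixed, a randomized algorithm finds a minimizer of $E$ with high probability in time $\tilde O(m\sqrt W)$. This is $\tilde O(m^{3/2})$ when the non-unary tables have bounded range.*

**An energy with no small submodular parts:** Take Boolean variables $a,b,y_1,\dots,y_p$, with $p\ge5$ odd and indices read cyclically. Combine fourth order Potts terms with one repulsive pair:

$$E=2\sum_{r}[\,a,b,y_r,y_{r+1}\text{ not all equal}\,]-[\,a\ne b\,].$$

The Potts terms are submodular. Also $q_{ab}=2(\#\{r:y_r=y_{r+1}\}-1)$, which is nonnegative because $p$ is odd. So $E$ is submodular.

Write $E$ as a sum of submodular functions of the same variables, and consider a summand that omits some $y_r$. Its second differences lie between zero and those of $E$. Its $q_{ab}$ is therefore a nonnegative function that is a sum of terms on the edges of the remaining path. This function vanishes on every labelling of the path with at most one agreeing edge.

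If two zeros of this function agree at a vertex, exchanging their tails gives two more zeros. Every pattern on every edge occurs in some zero, so the function vanishes identically. Hence some summand must depend on all $p+2$ variables.

## 4. From Labels to a Convex Function

We use the battleship nodes [11, 21, 23], namely $V=\bigcup_iV_i$ with $V_i=\{(i,a):1\le a<l\}$. For $S\subseteq V$, let $y_i(S)$ be the largest $a$ with $(i,a)\in S$, or $0$ if there is none. Call $S$ *feasible* if it contains every $(i,a)$ with $a\le y_i(S)$.

Let $\Lambda_i$ be the sum of the ranges of the tables that contain variable $i$. Following the usual extension from a ring family [24], put

$$f(S)=E(y(S))-E(0)+\sum_i\Lambda_i\big(y_i(S)-|S\cap V_i|\big). \tag{2}$$

Let $f^*=\min f$. Choose integers $D_v\ge\max(1,\max_S|\partial_vf(S)|)$ that are polynomial in $mU$, and define

$$h_0(x)=\hat f(x)+\sum_vD_v\operatorname{dist}(x_v,[0,1]).$$

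**Lemma 3** *The function $f$ is submodular and has a feasible minimizer, and $\min h_0=f^*$. From any $z$ with $h_0(z)<f^*+1$, a minimizer of $E$ can be found in time $\tilde O(m)$.*

**Proof** The function $E(y)+\sum_i\Lambda_iy_i$ is submodular and nondecreasing. Also $y(S\cup S')=y(S)\vee y(S')$ and $y(S\cap S')\le y(S)\wedge y(S')$. So $f$ is submodular. Moreover $f(S)\ge E(y(S))-E(0)$, with equality for feasible $S$.

Let $\bar z$ be $z$ clipped to the unit cube. Then $h_0(z)\ge\hat f(\bar z)\ge f^*$, and the indicator vector of a minimizer attains $f^*$. If $h_0(z)<f^*+1$, then by integrality some level set $S$ of $\bar z$ minimizes $f$, and $y(S)$ minimizes $E$. To find it, sort the nodes and update the affected tables as each node enters. ∎

## 5. Arbitrary Potentials

In this section, "polynomial" means at most $(mU)^{O(1)}$. Put $T=32N$. We work with any function $h$ of the form (1) that has these properties:

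- The number of creases, a bound $K$ on their weights $\kappa_e$, and the Lipschitz constant of $h$ are polynomial.
- $h\ge h_0$, and $h(x^0)\le f^*+1/T$ for some $x^0\in[0,1]^V$.

For example, $h_0$ qualifies. We make the final choice of $h$ when we implement the sweeps.

**The iteration:** For $0<t\le T$, let $F_t(x)=t\,h(x)+\|x\|^2/2$. The state is a Gaussian $X$ with mean $z$ and covariance $L^{-1}$. Put

$$g=\mathbb E\nabla F_t(X),\qquad H=\mathbb E\nabla^2F_t(X).$$

One iteration is

$$z\leftarrow z-\eta L^{-1}g,\qquad L\leftarrow(1-2\eta)L+2\eta H,\qquad t\leftarrow(1+\gamma)t. \tag{3}$$

In Lemma 1, take $\Gamma=3TK$ and choose $\lambda=O(\log(mU))$ so that $|\mathcal C|\tau\le1/10$. The parameters are

$$\alpha=34\beta,\qquad \eta=\frac1\alpha,\qquad r=\frac1{100\alpha^2},\qquad \gamma=\frac{r}{12\alpha^2\sqrt N}.$$

Write $G=L^{-1/2}$, and define the *residual*

$$R=(Gg,\ GHG-I).$$

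Pairs of a vector and a symmetric matrix carry the norm $\|(u,B)\|^2=\|u\|^2+\|B\|_F^2$. The value of $\|R\|$ is the same for every factorization of the covariance. We call a state *centred* if $\|R\|\le r$. Since $H\succeq I$, a centred state has $G^2\preceq\frac32I$.

**Local coordinates:** For $v=(u,B)$ with $B$ symmetric, define

$$\varphi(v)=\mathbb E\,F_t\big(z+G(u+(I+B)\xi)\big),\qquad j(v)=\varphi(v)-\log\det(I+B).$$

The function $\varphi$ is convex on the whole space. Put $A=I+B$, and let $\tilde H(v)$ be the expected Hessian of $Y\mapsto F_t(z+GY)$ at $Y=u+A\xi$. Integration by parts gives

$$\nabla_Bj=\tfrac12(\tilde HA+A\tilde H)-A^{-1}. \tag{4}$$

In particular, $\nabla j(0)=R$.

**Lemma 4** *At a centred state, $\alpha^{-1}I\preceq\nabla^2j(v)\preceq\alpha I$ whenever $\|v\|\le1/\alpha$.*

**Proof** Let $a_e=Gb_e/\|Gb_e\|$. By (1),

$$\tilde H(v)=G^2+\sum_ew_e(v)\,a_ea_e^\top .$$

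Here $w_e(v)=\mu_{e,v}(1)$ for a functional $\mu_{e,v}$ as in Lemma 1. Its weight is at most $tK\|Gb_e\|/\|Aa_e\|\le\Gamma$.

We first show that these masses are stable. Move along $sv$ for $0\le s\le1$, and put $A_s=I+sB$. The logarithmic derivative of the density of $Y$ is

$$\xi^\top A_s^{-1}u+\xi^\top A_s^{-1}B\xi-\operatorname{tr}(A_s^{-1}B).$$

This is a quadratic polynomial with $L^2$ norm at most $2\|v\|$. Lemma 1 gives

$$\Big|\frac{d}{ds}w_e(sv)\Big|\le2\beta\|v\|\,(w_e(sv)+\tau).$$

So $w_e+\tau$ changes by a factor of at most $e^{0.1}$. Since $\|\tilde H(0)-I\|\le r$ and $\tau\sum_ea_ea_e^\top\preceq I/10$, we obtain $\frac12I\preceq\tilde H(v)\preceq2I$.

Let $Q(u',B')$ be the second derivative of $\varphi$ at $v$ in the direction $(u',B')$. It is a nonnegative quadratic form, and $Q(u',0)=u'^\top\tilde Hu'$. A second use of Lemma 1 gives

$$
\begin{aligned}
Q(0,B')&=\operatorname{tr}(B'G^2B')+\sum_e\mu_{e,v}\big((a_e^\top B'\xi)^2\big)\\
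&\le\operatorname{tr}(B'G^2B')+\sqrt3\,\beta\sum_e(w_e+\tau)\|B'a_e\|^2\ \le\ 4\beta\|B'\|_F^2 .
\end{aligned}
$$

The second derivative of $-\log\det A$ lies between $\frac12\|B'\|_F^2$ and $2\|B'\|_F^2$. The upper bound now follows from $Q(u',B')\le2Q(u',0)+2Q(0,B')$.

For the lower bound, note that

$$\tfrac12\|u'\|^2\le Q(u',0)\le2Q(u',B')+8\beta\|B'\|_F^2 .$$

Thus $\|u'\|^2+\|B'\|_F^2\le34\beta\big(Q(u',B')+\frac12\|B'\|_F^2\big)$. ∎

**Lemma 5** *At a centred state, $\mathbb EF_t(X)\le tf^*+4N$. Consequently $h(z)\le f^*+4N/t$ and $\|z\|^2\le8N$.*

**Proof** By Lemma 4, $j>j(0)$ on the sphere of radius $1/\alpha$. So $j$ has a stationary point $v^*=(u^*,B^*)$ inside that sphere, and $\nabla\varphi(v^*)=(0,(I+B^*)^{-1})$. Convexity of $\varphi$ gives

$$F_t(x^0)=\varphi\big(G^{-1}(x^0-z),-I\big)\ge\varphi(v^*)-N .$$

It also gives

$$\varphi(0)\le\varphi(v^*)+\|\nabla\varphi(0)\|\,\|v^*\|\le\varphi(v^*)+N .$$

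Finally, $F_t(x^0)\le tf^*+1+N/2$. The two consequences follow from Jensen's inequality and $h\ge f^*$. ∎

**Lemma 6** *Iteration (3) preserves centredness. This remains true if the step is computed from an estimate $R'$ with $\|R'-R\|\le r/(10\alpha^2)$.*

**Proof** Write $R'=(R_1',R_2')$. In local coordinates, the new Gaussian is $v=(u,B)$ with $u=-\eta R_1'$ and $I+B=(I+2\eta R_2')^{-1/2}$. Hence

$$\|v+\eta R'\|\le8\eta^2r^2,\qquad \|v\|\le3\eta r .$$

By Lemma 4, $\nabla j(v)=R+Mv$ for a symmetric operator $M$ with spectrum in $[1/\alpha,\alpha]$. Therefore

$$\|\nabla j(v)\|\le(1-\alpha^{-2})r+\frac r{10\alpha^2}+8\eta r^2\le(1-0.8\alpha^{-2})r .$$

The new residual has the same norm as $(A\nabla_uj,\ AZA)$, where $Z=\tilde H(v)-A^{-2}$. By (4), $\nabla_Bj=(ZA+AZ)/2$. In an eigenbasis of $A$, this shows that $\|\nabla_Bj\|_F\ge(1-\|v\|)\|Z\|_F$. So the new residual has norm at most

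$$(1+4\|v\|)\,\|\nabla j(v)\|\le r-\frac r{2\alpha^2}.$$

Now increase $t$, writing $z,G,R$ for the updated quantities. This replaces $g$ by $(1+\gamma)g-\gamma z$ and $H$ by $(1+\gamma)H-\gamma I$. By Lemma 5, the norm of the residual grows by at most

$$\gamma\big(\|R\|+\|Gz\|+\|I-G^2\|_F\big)\le6\gamma\sqrt N=\frac r{2\alpha^2}. \qquad ∎$$

**Number of iterations:** Integration by parts gives

$$R=\big(\mathbb E[G\nabla F_t(X)],\ \mathbb E[G\nabla F_t(X)\xi^\top]-I\big),\qquad X=z+G\xi. \tag{5}$$

By Bessel's inequality, changing $\nabla F_t$ by a vector field $e(x)$ changes $R$ by at most

$$\|G\|\,\big(\mathbb E\|e(X)\|^2\big)^{1/2}. \tag{6}$$

In particular, $z=0$ and $L=I$ form a centred state for $t=r/\operatorname{Lip}(h)$. After $\tilde O(\sqrt N)$ iterations, we have $16N\le t\le T$. Lemma 5 then gives $h_0(z)\le f^*+1/4$, and Lemma 3 recovers a minimizer.

**Implementing a sweep:** The degree of $f$ may grow with $l$, so we evaluate a different polynomial. Use the encoding functions of [21] and substitute $x_{i,a}-x_{i,a+1}$ for $[y_i=a]$, where $x_{i,0}=1$ and $x_{i,l}=0$. This turns $E-E(0)$ into a polynomial $p$ of degree at most $k$ with at most $m$ monomials.

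The polynomial $p$ agrees with $f$ on feasible sets. Hence $\nabla\hat p=\nabla\hat f$ almost everywhere on the cone

$$\mathcal O=\{x:\ x_{i,a}>x_{i,a+1}\text{ for all }i\text{ and }1\le a\le l-2\}.$$

Both gradients are bounded everywhere by a polynomial $P_0$.

To keep $X$ inside this cone, put $\varepsilon=1/(lT\sum_vD_v)$ and take

$$h(x)=h_0(x)+K\sum_i\sum_{a=1}^{l-2}(x_{i,a+1}-x_{i,a}+\varepsilon)_+ ,$$

with $K\ge2\max_vD_v$. Let $S^*$ be a feasible minimizer. The point

$$x^0_{i,a}=(1-l\varepsilon)[(i,a)\in S^*]+(l-a)\varepsilon$$

pays no penalty and satisfies $h(x^0)\le f^*+1/T$, as required.

Outside $\mathcal O$ we have $h\ge f^*+K\varepsilon$. So Lemma 5 gives $\Pr(X\notin\mathcal O)\le4N/(tK\varepsilon)$. By (6), using $\hat p$ in place of $\hat f$ changes $R$ by at most

$$8P_0\sqrt{TN/(K\varepsilon)} .$$

For a sufficiently large polynomial $K$, this is below half the tolerance of Lemma 6. The choice is not circular, because that tolerance depends only polylogarithmically on $K$.

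It remains to bound the precision. Integration by parts gives $\|H\|\le1+T\operatorname{Lip}(h)\|L\|^{1/2}$. Also $L\preceq2H$, so $\|L\|$ is polynomial. Together with $L\succeq\frac23I$ and Lemma 5, this shows that $O(\log(mU))$ bits of accuracy meet the other half of the tolerance.

Newton's iteration for the inverse computes $L^{-1}$ with $O(\log(mU))$ matrix products. Lemma 2 then computes the contribution of each monomial and hinge in polylogarithmic time. This proves Theorem 1. ∎

## 6. Potentials of Small Range

We now fix $l$ and remove the matrix inversion. We use independent noise at many scales in place of an adapted covariance.

**Reducing the data terms:** Let $\Lambda_i'$ be the sum of the ranges of the non-unary tables that contain $i$. Subtract the minimum from the unary table of $i$, and cap its entries at $\Lambda_i'+1$. A capped label is never optimal, either before or after this change. So the minimizers are unchanged, and now $\sum_i\Lambda_i=O(W)$.

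The function (2) is then an integer polynomial of degree at most $k(l-1)$. It has $O(m)$ monomials, and $\sum_M|c_M|=O(W)$. Take $D_v=1+\sum_{M\ni v}|c_M|$ and $h=h_0$. The weights in (1) satisfy $\kappa_e\le K_e$ for constants with $\sum_eK_e=O(W)$.

**The smoothed objective:** For $\sigma>0$, define

$$\Psi_\sigma(z)=\tfrac12\|z\|^2+\sum_{s\in\{\sigma,2\sigma,\dots,2^J\sigma\}}\frac1s\,\mathbb E\,h(z+s\xi).$$

Put $d_{e,s}=(o_e-b_e^\top z)/s$ and

$$\mu_{e,s}(\phi)=\mathbb E\big[\phi(\xi)\,\kappa_e(z+s\xi)\,\delta(b_e^\top\xi-d_{e,s})\big],\qquad w_{e,s}=\mu_{e,s}(1).$$

The Hessian of $\Psi_\sigma$ is

$$H=I+\sum_{e,s}s^{-2}w_{e,s}\,b_eb_e^\top .$$

It is symmetric and diagonally dominant, with $O(m)$ nonzero entries.

Lemma 1 applies to each $\mu_{e,s}$ with $\Gamma=\max_eK_e$. We keep $\sigma\ge\sigma_1=1/(c_1JW)$ and put $\zeta=c_2\sqrt\lambda$, where $c_1$ and $c_2$ are large constants. Choose $J,\lambda=O(\log(2W))$ so that

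$$\lambda\ge\log N,\qquad 2^J\sigma_1\ge16\zeta,\qquad \tau\sum_{e,s}(s^{-2}+s^{-3})\le1. \tag{7}$$

Fix a node $i$ and a scale $s<1$. Define three objects:

- $Z=\{a:|z_a-z_i|\le\zeta s\}$, the nodes near $i$.
- $\mathcal Q$, the family of sets that agree with $\{a:z_a>z_i\}$ outside $Z$.
- $Z_1$, the nodes $a\in Z\setminus i$ for which $q_{ia}$ does not vanish identically on $\mathcal Q$.

Integrality and low degree force curvature between $i$ and every node of $Z_1$.

**Lemma 7** *For every $u$, we have $\sum_{a\in Z_1}(u_a-u_i)^2=O(\zeta^2s^2)\,\|u\|_H^2$.*

**Proof** By (7), there is a scale $s'\in[8\zeta s,16\zeta s)$. It suffices to show that $w_{ia,s'}=\Omega(1)$ for every $a\in Z_1$.

Put $X=z+s'\xi$. Restrict the integral defining $w_{ia,s'}$ to $X_i=X_a=x$ with $|x-z_i|\le\zeta s$. Without the factor $q_{ia}$, this part of the integral is $\Omega(1)$.

Given $x$, the bits $[X_b>x]$ for $b\ne i,a$ are independent. For $b\in Z$, each value has probability at least $1/3$. For $b\notin Z$, the value prescribed by $\mathcal Q$ has probability at least $1/2$. So each bit outside $Z$ is a mixture of its prescribed value and a fair coin. Condition on which of these bits are coins.

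The resulting subcube contains $\mathcal Q$. Thus $q_{ia}$ restricts to a nonzero polynomial of degree at most $kl$. Choose a maximal monomial and condition on all variables outside it. The polynomial is still nonzero, so it takes a nonzero value with probability at least $3^{-kl}$. Its values are nonnegative integers, so its expectation is at least $3^{-kl}$. ∎

**Lemma 8** *For all $z$ and all $\sigma\ge\sigma_1$, we have $|D^3\Psi_\sigma[u,u,u]|\le\chi\|u\|_H^3$, where $\chi=O(\beta\zeta)$.*

**Proof** The derivative of $w_{e,s}$ in the direction $u$ is $\dot w=\mu_{e,s}(u^\top\xi)/s$. We claim that

$$|\dot w|\le\big(O(\beta\zeta)(w_{e,s}+\tau)+O(\tau/s)\big)\|u\|_H . \tag{8}$$

Multiplying by $s^{-2}(b_e^\top u)^2$ and summing then proves the lemma, by (7) and $H\succeq I$.

For $s\ge1$, Lemma 1 gives (8) directly. So assume $s<1$.

*A bound on the tails.* Let $\mathcal B$ be the event $\|\xi\|_\infty\ge\zeta/2$. We have $1_{\mathcal B}\le\sum_be^{\xi_b^2/4-\zeta^2/16}$. The Gaussian integral of $|\xi_a|e^{\xi_b^2/4}$ over any of our hyperplanes is $O(1)$. So, for large $c_2$,

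$$\mu_{e,s}(|\xi_a|1_{\mathcal B})\le\tau/N . \tag{9}$$

The same bound holds with $\kappa_e$ replaced by any weight bounded by $\Gamma$.

*The crease of a pair $\{i,j\}$.* Translating all coordinates equally does not change $w_{e,s}$. Therefore

$$\dot w=\frac1s\sum_{a\ne i}(u_a-u_i)\,\mu_{e,s}(\xi_a).$$

By Lemmas 1 and 7, the terms with $a\in Z_1$ together contribute $O(\beta\zeta)(w_{e,s}+\tau)\|u\|_H$. It remains to show that $|\mu_{e,s}(\xi_a)|\le2\tau/N$ for every other $a\ne i$.

If $j\notin Z$, the whole hyperplane lies in $\mathcal B$, and (9) applies. So suppose that $j\in Z$. In the argument of $q_{ij}$, reset all nodes outside $Z$ to the values prescribed by $\mathcal Q$. This changes the weight only on $\mathcal B$, so it changes $\mu_{e,s}(\xi_a)$ by at most $2\tau/N$.

If $j\notin Z_1$, the new weight is zero. If $j\in Z_1$, then $a\ne j$ and the new weight does not depend on $\xi_a$. This is clear for $a\notin Z$. For $a\in Z\setminus Z_1$, it follows from

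$$q_{ij}(S\setminus a)-q_{ij}(S\cup a)=q_{ia}(S\setminus j)-q_{ia}(S\cup j)=0\qquad(S\in\mathcal Q).$$

In each case, $\xi_a$ integrates to zero against the new weight. This proves (8) for pairs.

*The crease of a hinge at node $v$.* Here $\kappa_e=D_v\ge1$ is constant, and $\dot w=u_v\,\mu_{e,s}(\xi_v)/s$. If $|d_{e,s}|>\zeta$, use (9). Otherwise $w_{e,s'}=\Omega(1)$ at the scale $s'$ of Lemma 7. Then $|u_v|/s=O(\zeta)\|u\|_H$, and Lemma 1 gives (8). ∎

**Proof of Theorem 2** Let $g=\nabla\Psi_\sigma(z)$ and $\nu=\|g\|_{H^{-1}}$, and take $\chi\ge1$. We maintain $\nu\le1/(10\chi)$. This holds at $z=0$ for a sufficiently large $\sigma$ that is polynomial in $W$.

The function $h$ is convex, and it is $2D_v$-Lipschitz in coordinate $v$. Hence

$$h(x)\le\mathbb E\,h(x+s\xi)\le h(x)+O(sW).$$

Compare $z$ with the indicator vector of a minimizer, using §2.3. This gives

$$\frac{h(z)-f^*}{\sigma}+\frac{\|z\|^2}2=O(JW). \tag{10}$$

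So once $\sigma=\sigma_1$, Lemma 3 applies, provided $c_1$ is large enough.

We next bound the effect of changing $\sigma$ with $z$ fixed. Differentiation gives

$$\sigma\,\partial_\sigma g=z-g+\sum_{e,s}s^{-1}w_{e,s}\,d_{e,s}\,b_e,$$

$$\sigma\,\partial_\sigma H=\sum_{e,s}s^{-2}\mu_{e,s}\big(\|\xi\|^2-N-1\big)\,b_eb_e^\top .$$

By Cauchy–Schwarz, the first sum has squared $H^{-1}$-norm at most $\sum_{e,s}w_{e,s}d_{e,s}^2$. This is $O(JW)$, because $w_{e,s}\le K_e\exp(-d_{e,s}^2/4)$. By Lemma 1 and (7), the second sum lies between $\pm O(\beta\sqrt N)H$. Together with (10), these bounds give

$$|\sigma\,\partial_\sigma\nu|\le O(\beta\sqrt N)\,\nu+O(\sqrt{JW}).$$

A Newton step brings $\nu$ down to at most $1/(50\chi)$. Since $N=O(W)$, we may then multiply $\sigma$ by $1-1/\tilde O(\sqrt W)$ and keep the invariant. So $\tilde O(\sqrt W)$ steps suffice.

In each step, Lemma 2 computes $g$ and the weights of $H$ to inverse polynomial accuracy in time $\tilde O(m)$. We replace any negative computed weight by zero. Since $H\succeq I$, these errors are within the tolerance of §2.3. The solver of Spielman and Teng [25] solves a symmetric diagonally dominant system with $O(m)$ entries in time $\tilde O(m)$, to inverse polynomial accuracy and with high probability. ∎

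## 7. Application: Parallel Submodular Minimization

The clique structure was used in §5 only to compute expectations. They can also be sampled.

**Corollary 1** *Let $f$ be a submodular function on $N$ elements, with integer values in $[-U,U]$, given by a value oracle. A minimizer can be found with high probability in $\sqrt N\operatorname{polylog}(NU)$ rounds, each making $\operatorname{poly}(N,U)$ queries.*

**Proof** Subtract $f(\emptyset)$ and run (3) with $h=h_0$, reading "polynomial" as polynomial in $NU$. By (5), the residual is the expectation of a quantity with polynomially bounded second moment. One sample needs the values of $f$ on one chain of $N+1$ sets. Polynomially many independent samples, all queried in the same round and then averaged and symmetrized, meet the tolerance of Lemma 6. One more round evaluates the level sets of the final $z$. ∎

The earlier bounds are $\tilde O(N)$ rounds [17] and $\tilde O(N^{1/3}U^{2/3})$ rounds [5]. Neither is sublinear once $U\ge N$. For polynomial $U$, at least $\tilde\Omega(N^{1/3})$ rounds are necessary [3]. The nearly linear lower bound of [4] uses exponentially large values, so it is consistent with the corollary.

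## 8. Discussion

**Relation to graph cuts:** Our algorithms rely on the promise of submodularity and do not test it. They also build no graph representation of the energy. So the impossibility results of [21, 26] do not apply to them. Graph structure appears in the smoothed Hessian of $\hat f$, which is a Laplacian with nonnegative weights even when individual cliques contribute negative ones.

**Limitations:** We do not obtain almost-linear time for the whole of $\mathcal M_s^k$, and we leave that question open. Theorem 1 uses dense linear algebra. Theorem 2 depends polynomially on the range of the non-unary potentials. When a decomposition into small submodular terms is given, the method of [1] is faster. The logarithmic factors in our bounds are large, and we have not evaluated the algorithms experimentally.
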